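# Curvature Blowup Criteria via Flat Neckpinches: Sharp Exponents for Ricci Flow and Infinite Necks for Coupled Ricci Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei and Baehr propose to detect curvature blowup in a loss-coupled Ricci flow by the divergence of $\int\|\nabla^k\mathrm{Ric}\|_{L^p}\,dt$, with $p\ge(n+2)/2$. We prove three results on the reach of such criteria. First, for closed Ricci flows and any $k\ge1$, the integral $\int\|\nabla^k\mathrm{Rm}\|_{L^p}^q\,dt$ diverges at every local singularity if and only if $(n-1)/p+2/q\le2$ (Theorem 1). This threshold is independent of $k$ and differs from the one predicted by scaling. Second, the same threshold holds for the Ricci tensor when $k\ge3$ or $kp>n$, without a Type I assumption or a lower Ricci bound. Third, the coupled flow has a single neckpinch for which all the proposed integrals converge, except the one with $k=0$ and $p=\infty$ (Theorem 2). Its high curvature derivatives stay bounded, and its diameter becomes infinite in finite time.

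## I. Research Background

### A. Blowup Detection in Coupled Flows

Let $M^n$ be closed and connected, with $n\ge3$, and fix a smooth loss $\mathcal L:M\to\mathbb R$. Consider

$$\partial_tg=-2\,\mathrm{Ric}+2\rho Rg+\beta\Big(d\mathcal L\otimes d\mathcal L-\tfrac1n|\nabla\mathcal L|^2g\Big).\tag{1}$$

This is Ricci flow when $\rho=\beta=0$, and Ricci–Bourguignon flow [2] when $\beta=0$. The *coupled Ricci flow* of Lei and Baehr [1] is the case $\rho=1/(2n)$.

Theorem 3 of [1] characterizes phase transitions by the divergence of $\int\|\nabla^k\mathrm{Ric}\|_{L^p}dt$, where $k\ge0$ and $p\ge(n+2)/2$. Following Problem 2 of that paper, we read "phase transition" as curvature blowup. Its Algorithms 3 and 4 call for surgery when $\|\nabla\mathrm{Ric}\|_{L^p}$ exceeds a threshold.

### B. Technical Challenges

Three obstacles stand in the way of a correct criterion of this kind:

1. **Global Collapse**: A shrinking sphere has $\nabla\mathrm{Rm}=0$. We therefore consider singularities that leave part of the manifold regular.
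2. **Long Necks**: Curvature can rise slowly along a long neck, so lower bounds on its derivatives require diameter control.
3. **Exceptional Profiles**: Sharpness requires necks much flatter than the standard one, with estimates on every derivative.

## II. Literature Review

### A. Integral Extension Criteria

Wang [3] proved that $\iint|\mathrm{Rm}|^{(n+2)/2}$ diverges at a finite-time singularity of Ricci flow. Di Matteo [4] extended this to $L^q_tL^p_x$ with $n/p+2/q\le2$ and $q<\infty$. Both also treat scalar curvature under a lower Ricci bound. We use the following result of Wang [5], stated and strengthened by He [6, Theorems 1.1 and 1.2]:

$$\text{a closed Ricci flow on }[0,T),\ T<\infty,\text{ extends past }T\text{ if }\int_0^T\sup_M|\mathrm{Ric}|\,dt<\infty.\tag{2}$$

In the opposite direction, Gianniotis [7] obtained integral curvature upper bounds for Type I flows. We know of no earlier sharp criterion for curvature derivatives.

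### B. Neckpinch Dynamics

Angenent and Knopf [8] found the asymptotics of the standard neckpinch. Angenent, Isenberg and Knopf [9] used Ważewski's retraction method to construct Type II neckpinches from higher Hermite modes with negative coefficient. Our necks correspond formally to the opposite sign and are Type I. They are analogues of the flat blowup profiles for semilinear heat equations [10], [11].

We borrow the retraction method from these works. We also treat diffusion as a lower-order perturbation and recover the lost derivatives by a high-order energy estimate, an idea taken from work on fluid singularities [12], [13].

### C. Diameter Estimates

Topping [14] controlled the diameter under Ricci flow by $\int|R|^{(n-1)/2}$, using balls along a geodesic. Our Lemma 1 uses the same geometry. Fang and Li [15, Theorem 1.8] proved Perelman's conjecture that closed three-dimensional Ricci flows have bounded diameter up to the first singular time. Corollary 2 shows that this property fails for arbitrarily small $\rho>0$.

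### D. Comparative Analysis

| Source | Quantity in $L^q_tL^p_x$ | Divergence range | Assumption on the Ricci flow |
|---|---|---|---|
| [3], [4] | $\mathrm{Rm}$ | $n/p+2/q\le2$ | none |
| [3], [4] | $R$ | $n/p+2/q\le2$ | $\mathrm{Ric}\ge-Cg$ |
| [5], [6] | $\mathrm{Ric}$ | $p=\infty$ | none |
| Theorem 1 | $\nabla^k\mathrm{Rm}$, $k\ge1$ | exactly $(n-1)/p+2/q\le2$ | local singularity |
| Theorem 1 | $\nabla^k\mathrm{Ric}$, $k\ge3$ or $kp>n$ | exactly $(n-1)/p+2/q\le2$ | local singularity |

## III. Research Motivation and Problem Formulation

Write $d=n-1$ and $\tau=T-t$. Let $\|\cdot\|_p$ be the $L^p$ norm of $g(t)$, and set

$$I_{p,q}(A)=\int_0^T\|A\|_p^q\,dt,\qquad 1\le p\le\infty,\quad1\le q<\infty.$$

Positive constants $c,C$ may change from line to line and never depend on time. We write $f\asymp f'$ if $cf'\le f\le Cf'$.

**Definition 1 (Local Singularity).** A solution on $M\times[0,T)$, $T<\infty$, has a *local singularity* if $|\mathrm{Rm}|$ is unbounded, but is bounded on $\Omega\times[0,T)$ for some nonempty open set $\Omega$. It is *Type I* if $|\mathrm{Rm}|\le C/\tau$.

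### A. Derivative Criteria

**Problem 1 (Sharp Exponents).** For which $(k,p,q)$ does every local singularity of Ricci flow have $I_{p,q}(\nabla^k\mathrm{Rm})=\infty$, or $I_{p,q}(\nabla^k\mathrm{Ric})=\infty$?

Scaling suggests the range $n/p+2/q\le2+k$, which grows with $k$.

**Problem 2 (Coupled Criterion).** Which of the integrals $I_{p,1}(\nabla^k\mathrm{Ric})$ must diverge at a local singularity of the coupled flow?

### B. Main Theorems

**Theorem 1 (Sharp Derivative Criterion).** Let $n\ge3$ and $k\ge1$. Every local singularity of a closed $n$-dimensional Ricci flow satisfies $I_{p,q}(\nabla^k\mathrm{Rm})=\infty$ if and only if

$$\frac{n-1}{p}+\frac2q\le2.\tag{3}$$

The same equivalence holds for $\nabla^k\mathrm{Ric}$ if $kp>n$, if $k\ge3$, or if $n=3$.

*Proof.* Corollary 1 gives necessity for both tensors. Theorems 5 and 6 give sufficiency for $\mathrm{Ric}$ with $kp>n$ and for $\mathrm{Rm}$. If $k\ge3$, then (3) implies $kp>3d/2\ge n$. If $n=3$, then $|\nabla^k\mathrm{Ric}|\asymp|\nabla^k\mathrm{Rm}|$. ∎

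For $p=q$ the threshold is $(n+1)/2$, at every order $k\ge1$. For $q=1$, the case proposed in [1], only $p=\infty$ works.

**Theorem 2 (Undetected Coupled Singularity).** Let $n\ge3$ and $\beta\in\mathbb R$, and let $\mathcal L$ be any smooth function of the first factor of $S^1\times S^{n-1}$. The coupled Ricci flow has a solution with a Type I local singularity such that:

1. $I_{p,1}(\nabla^k\mathrm{Rm})<\infty$ for all $k\ge0$ and $1\le p\le\infty$, except $(k,p)=(0,\infty)$;
2. $|\nabla^k\mathrm{Rm}|$ is bounded on $M\times[0,T)$ for every $k>2(n+1)/(n-1)$;
3. the diameter tends to infinity, and off one sphere $g(t)$ converges smoothly to a complete metric of finite volume.

*Proof.* Apply Corollary 2 with $\rho=1/(2n)$, for which the constant $\alpha$ of Definition 2 is $(n-1)/(2n+2)$. ∎

## IV. Innovations and Contributions

### A. Flat Neckpinch Construction

**Definition 2 (Model Neck).** Fix $0\le\rho<1/(2d)$, an even integer $m\ge4$, and $T=1$. For $x\in\mathbb R/2\pi\mathbb Z$, represented in $[-\pi,\pi]$, put

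$$U=\tau+\sin^m(x/2),\qquad\omega=U^{1/m},\qquad\alpha=\frac{\rho d}{2(1-\rho d)},\qquad\theta=\alpha-\frac1m.$$

With $\partial=\partial_x$, we have $\omega\asymp\tau^{1/m}+|x|$, $|\partial\omega|\le C$ and $|\partial^jU|\le C_j\omega^{m-j}$.

**Theorem 3 (Flat Neckpinches).** Fix $\beta\in\mathbb R$ and a smooth $\mathcal L(x)$. For every sufficiently small $\eta>0$, equation (1) has a solution $g=\phi^2dx^2+\psi^2g_{S^d}$ on $S^1\times S^d\times[0,1)$ with

$$\phi\asymp\eta^{-1}U^{-\alpha},\qquad\psi^2\asymp U,\qquad|\mathrm{Rm}|\asymp U^{-1},\qquad|\nabla^k\mathrm{Rm}|\le C_k\eta^kU^{k\theta-1}\tag{4}$$

for all $k\ge0$. The constants are independent of $\eta$. As $t\to1$, the metric converges smoothly on $\{x\ne0\}$.

In particular, the solution has a Type I local singularity.

*Proof.*

*Step 1: Reduction.* Define the positive constants

$$a=1-2\rho d,\qquad b=\tfrac d2(1-2\rho),\qquad c_0=2(d-1)(1-\rho d),\qquad\lambda=\alpha+b/a.$$

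Write $\psi^2=c_0e^v$, $\phi=\eta^{-1}e^{bv/a+\lambda w}$ and $\partial_s=\phi^{-1}\partial$. The radial and spherical sectional curvatures are

$$K_0=-\tfrac12v_{ss}-\tfrac14v_s^2,\qquad K_1=c_0^{-1}e^{-v}-\tfrac14v_s^2.$$

The Ricci eigenvalues are $dK_0$ and $K_0+(d-1)K_1$. Thus (1) is equivalent to

$$v_t=-2aK_0-c_0K_1-\tfrac\beta n\mathcal L_s^2,\qquad(\log\phi)_t=-2bK_0+\alpha c_0K_1+\tfrac{\beta d}{2n}\mathcal L_s^2.$$

The term $K_0$ cancels from the equation for $w$. We obtain

$$\begin{aligned}v_t&=-e^{-v}+D\,(av_{xx}+c_1v_x^2+c_2v_xw_x+c_3\mathcal L_x^2),\\ w_t&=e^{-v}+D\,(c_4v_x^2+c_5\mathcal L_x^2),\end{aligned}\tag{5}$$

where $D=\phi^{-2}=\eta^2e^{2\alpha v-2\lambda(v+w)}$ and the real constants $c_i$ depend only on $n,\rho,\beta$.

System (5) is of symmetric hyperbolic–parabolic type, and we use its standard local theory [16], [17], whose energy proof applies unchanged on the circle. Smooth data have a unique maximal smooth solution. On compact time intervals this solution persists under small smooth perturbations of the data and depends continuously on them.

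*Step 2: Bootstrap.* Put $h=e^v-U$ and $z=v+w$. Choose a cutoff $\chi$ supported in $(-\pi,\pi)$ and equal to $1$ near $0$. For $\xi$ in the closed unit ball of $\mathbb R^m$, take the data

$$h(x,0)=\eta\chi(x)\sum_{j=0}^{m-1}\xi_j\frac{x^j}{j!},\qquad z(x,0)=0.\tag{6}$$

Define $\Xi_j(t)=\eta^{-1}\tau^{j/m-1}\partial^jh(0,t)$ for $0\le j<m$, so that $\Xi(0)=\xi$. Suppose that on $[0,t_1]$, with $t_1<1$, we have $|\Xi|\le1$ and

$$|\partial^jh|\le\tfrac12\omega^{m-j},\qquad|\partial^jz|\le\tfrac12\omega^{-j}\qquad(0\le j\le5m).\tag{7}$$

This holds at $t=0$ if $\eta$ is small. Lemma 2 in the Appendix shows that (7) implies

$$|\partial^jv|+|\partial^jw|\le C_j\omega^{-j}\qquad(j\ge1),\tag{8}$$

$$|\partial^jh_t|+U|\partial^jz_t|\le C_j\eta^2\omega^{m-j-2}\qquad(j\ge0),\tag{9}$$

with constants independent of $\eta,\xi,t_1$.

The weight $\omega$ decreases in time, and $\omega^{-2}\le\tau^{-2/m}$ is integrable in time. Integrating (9) therefore gives

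$$|\partial^jz|\le C_j\eta^2\omega^{-j}\quad(j\ge0),\qquad|\partial^jh|\le C_j\eta\,\omega^{m-j}\quad(j\ge m).$$

For $j<m$, Taylor's formula and $|\Xi|\le1$ give

$$|\partial^jh|\le\eta\sum_{i=j}^{m-1}\tau^{1-i/m}|x|^{i-j}+C\eta|x|^{m-j}\le C\eta\,\omega^{m-j}.$$

So for small $\eta$, (7) holds with $1/4$ in place of $1/2$.

*Step 3: Selection of the data.* By (9) at $x=0$,

$$\tau\,\Xi_j'=(1-j/m)\,\Xi_j+O(\eta).$$

For small $\eta$, it follows that $(|\Xi|^2)'>0$ whenever $|\Xi|=1$.

Let $t_*(\xi)$ be the supremum of the times $t_1$ allowed in Step 2. If $t_*<1$, the solution extends past $t_*$ by (7) and (8). Since (7) has been improved, we must have $|\Xi(t_*)|=1$.

Suppose that $t_*(\xi)<1$ for all $\xi$. The crossing is transversal, so $t_*$ is continuous and vanishes on the unit sphere. Then $\xi\mapsto\Xi(t_*(\xi))$ retracts the ball onto its boundary, which is impossible. Hence some solution satisfies (7)–(9) on all of $[0,1)$.

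*Step 4: Geometry.* The bounds on $\phi$ and $\psi$ follow from (7). Smooth convergence on $\{x\ne0\}$ follows from (9).

Put $\Lambda=\eta U^\theta\asymp(\phi\omega)^{-1}$. By (8), $|\partial_s^jv|\le C_j\Lambda^j$ for $j\ge1$. Since $2\theta\ge-1$, we have $\Lambda^2\le C\eta^2U^{-1}$. Thus $|\partial_s^jK_i|\le C_jU^{-1}\Lambda^j$, and $K_1\asymp U^{-1}$ for small $\eta$.

The curvature tensor is built from $g$ and $ds$, with coefficients linear in $K_0,K_1$. Also $\nabla ds=\frac12v_s(g-ds^2)$. By induction, $\nabla^k\mathrm{Rm}$ is a sum of bounded tensors times products $\partial_s^{j_0}K_i\prod_l\partial_s^{j_l}v$ of total order $k$. This gives (4). ∎

### B. Diameter Control

For the rest of Section IV, $g(t)$ is a closed Ricci flow on $[0,T)$ with $T<\infty$. No symmetry is assumed. We use the bounds $R\ge-C$ and $\mathrm{Vol}\le C$, Shi's estimates, and Hamilton's compactness theorem [18].

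Fix $r_0\in(0,1]$ and put

$$P(t)=r_0^{-2}+\|\mathrm{Ric}\|_\infty.$$

Let $u_B$ denote the average of $u$ over $B$. Perelman's noncollapsing theorem, in its scalar curvature form [19, Chapter 8], together with Bishop–Gromov comparison and Buser's inequality [20], gives

$$\mathrm{Vol}(B)\asymp r^n,\qquad\int_B|u-u_B|\le Cr\int_B|\nabla u|\tag{10}$$

for every $g(t)$-ball $B$ of radius $r\le5P(t)^{-1/2}$. Telescoping over dyadic balls gives Morrey's inequality: for $\gamma>n$ and $r\le P^{-1/2}$,

$$\operatorname{osc}_{B}u\le Cr^{1-n/\gamma}\|\nabla u\|_\gamma.\tag{11}$$

**Theorem 4 (Bounded Stretching).** If $k\ge1$, $kp>n$ and $I_{p,1}(\nabla^k\mathrm{Ric})<\infty$, then $g(t)\le Cg(0)$ on $[0,T)$.

*Proof.* Fix a finite $\gamma\in(n,kp]$, and set

$$\sigma=1-n/\gamma,\qquad N=\|\nabla^k\mathrm{Ric}\|_p,\qquad F=P+N,\qquad y(t)=\int_0^tF.$$

Lemma 3 in the Appendix gives

$$\|\nabla\mathrm{Ric}\|_\gamma\le CF.\tag{12}$$

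Let $\nu_+(t)$ and $\nu_-(t)$ be the largest and smallest Ricci eigenvalues over $M$, and put $\mu=\max(0,-\nu_-)$. It suffices to show that $\int_0^T\mu<\infty$. This is clear if $y$ is bounded, so assume $y\to\infty$. Put $K=4n^2$.

*Step 1: A test tensor.* Fix a time $s$ and a sign $\pm$. Put $r=F(s)^{-1/2}$ and $\delta=r^{\sigma-2}$. All norms in this step refer to $g(s)$.

Let $B$ be the ball of radius $r$ about a point where $\nu_\pm(s)$ is attained. Choose a Lipschitz $\zeta\ge0$ supported in $\bar B$, with $\int\zeta=1$ and $\zeta+r|\nabla\zeta|\le Cr^{-n}$. With $S$ the Ricci endomorphism at time $s$, define

$$H=\zeta\,\frac{e^{\pm S/\delta}}{\operatorname{tr}e^{\pm S/\delta}},\qquad\mathcal H(A)=\int_MH^{ij}A_{ij}\,dV_{g(s)}.$$

The functional $\mathcal H$ is nonnegative on nonnegative symmetric tensors, and $\mathcal H(g(s))=1$.

Since $ue^{-u}\le1$, the average of the eigenvalues of $S$ with these exponential weights is within $n\delta$ of the extreme eigenvalue. By (11) and (12), that eigenvalue oscillates by at most $C\delta$ on $B$. Hence

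$$|\mathcal H(\mathrm{Ric}(s))-\nu_\pm(s)|\le C\delta.$$

The map $S\mapsto e^S/\operatorname{tr}e^S$ is globally Lipschitz on symmetric matrices, because the differential of the exponential has norm at most $e^{\lambda_{\max}(S)}$. Thus $|\nabla H|\le Cr^{-n}(r^{-1}+\delta^{-1}|\nabla\mathrm{Ric}|)$ on $B$. With primes denoting conjugate exponents, Hölder's inequality and (12) give

$$\|\nabla H\|_{\gamma'}\le Cr^{-1-n/\gamma}=C\delta,\qquad\|H\|_{(\gamma/2)'}\le Cr^{-2n/\gamma}\le C\delta.$$

Now suppose $|y(t)-y(s)|\le K+1$. The metrics between times $s$ and $t$ are uniformly equivalent. Since $|\partial_t\Gamma|\le C|\nabla\mathrm{Ric}|$, the difference of connections $Z=\Gamma(t)-\Gamma(s)$ satisfies $\|Z\|_\gamma\le C$ by (12). Moreover,

$$\mathrm{Ric}_{ij}(t)-\mathrm{Ric}_{ij}(s)=\nabla_lZ^l_{ij}-\nabla_iZ^l_{lj}+(Z*Z)_{ij},$$

where $Z*Z$ is quadratic in $Z$. Pairing with $H$ and integrating by parts gives

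$$|\mathcal H(\mathrm{Ric}(t))-\nu_\pm(s)|\le C_1\delta.\tag{13}$$

*Step 2: Two one-sided estimates.* We have $\frac d{dt}\mathcal H(g(t))=-2\mathcal H(\mathrm{Ric}(t))$ and $\mathcal H(g(t))>0$. With the plus sign, integration of (13) gives $\nu_+(s)\le\frac1{2(t-s)}+C_1\delta$ for $t>s$. The bound $R\ge-C$ implies $P\le n^2\nu_++C$. Therefore

$$P(s)\le\frac{n^2}{2(t-s)}+CF(s)^{1-\sigma/2}\qquad\text{if }0<y(t)-y(s)\le K+1.\tag{14}$$

With the minus sign we obtain

$$\mu(s)\le\mu(t)+C_1F(s)^{1-\sigma/2}\qquad\text{if }0\le y(s)-y(t)\le K+1.\tag{15}$$

To see this, we may assume $\mu(s)>C_1\delta$. Then (13) makes $\mathcal H(g)$ increasing on $[t,s]$, so $\mathcal H(g(t))\le1$. Consequently

$$-\mu(s)+C_1\delta\ge\mathcal H(\mathrm{Ric}(t))\ge-\mu(t)\mathcal H(g(t))\ge-\mu(t).$$

*Step 3: Geometric decay of time scales.* Define $t_j$ by $y(t_j)=j$, and put $\ell_j=t_{j+1}-t_j$ and $\tau_j=T-t_j$.

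Since $N$ is integrable, $\int_{t_j}^{t_{j+1}}(P-N)\ge1/2$ for large $j$. Choose $s\in[t_j,t_{j+1}]$ with $(P-N)(s)\ge1/(2\ell_j)$. Then $F(s)\le2P(s)$, and $P(s)\to\infty$ as $j\to\infty$. Apply (14) with $t=t_{j+K+1}$ and absorb its last term. This gives $P(s)\le n^2/(t-s)$, and hence

$$\ell_{j+1}+\dots+\ell_{j+K}\le2n^2\ell_j\qquad(j\text{ large}).$$

Summing over $j\ge i$ gives $K\tau_{i+K}\le2n^2\tau_i$, that is, $\tau_{i+K}\le\tau_i/2$ for large $i$. So $\ell_i$ decays geometrically. Also, for large $i$,

$$\tau_i\le2(\tau_i-\tau_{i+K})\le C\ell_i.$$

*Step 4: Summation.* Choose $s_j\in[t_j,t_{j+1}]$ with $F(s_j)=1/\ell_j$. Iterating (15) along these times gives, for $s\in[t_j,t_{j+1}]$ and $j\ge1$,

$$\mu(s)\le C\sum_{i<j}\ell_i^{\sigma/2-1}+CF(s)^{1-\sigma/2}.$$

By Hölder's inequality, $\int_{t_j}^{t_{j+1}}F^{1-\sigma/2}\le\ell_j^{\sigma/2}$. Therefore

$$\int_{t_1}^T\mu\le C\sum_i\ell_i^{\sigma/2-1}\tau_i+C\sum_j\ell_j^{\sigma/2}\le C\sum_i\ell_i^{\sigma/2}<\infty.\qquad∎$$

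### C. Blowup Lower Bounds

Assume now that the singularity is local. On $\Omega$ the metrics are uniformly equivalent and Shi's local estimates apply. We can thus choose $x_0$ and $r_0$ so that each $|\nabla^j\mathrm{Rm}|$ is bounded on $B_{g(t)}(x_0,r_0)$, uniformly in $t$.

**Lemma 1 (Tube Inequality).** Suppose the diameter is uniformly bounded. Let $A$ be $\mathrm{Ric}$ or $\mathrm{Rm}$, and let $k\ge1$. Every ball $B$ of radius $r\le P^{-1/2}$ satisfies

$$|A|_B\le C\big(1+r^{-d/p}\|\nabla^kA\|_p\big).$$

*Proof.* Put $u_j=|\nabla^jA|$, so that $|\nabla u_j|\le u_{j+1}$. Let $M_j$ be the supremum of the averages of $u_j$ over balls of radius $r$.

Join $x_0$ to the center of $B$ by a minimizing geodesic. Mark points $x_i$ along it at spacing $r$, allowing a shorter last step. The balls $B(x_i,2r)$ have bounded overlap. By (10), their union $\mathcal T$ is covered by $C/r$ balls of radius $r$ and has volume at most $Cr^{d}$.

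Compare the averages over consecutive balls $B(x_i,r)$ using (10), and sum. Since $u_j$ is bounded on $B(x_0,r)$,

$$(u_j)_B\le C+Cr^{-d}\int_{\mathcal T}u_{j+1}.$$

The covering gives $M_j\le C+CM_{j+1}$. For $j=k-1$, Hölder's inequality gives instead $M_{k-1}\le C+Cr^{-d/p}\|u_k\|_p$. Combining these inequalities bounds $M_0$. ∎

**Theorem 5 (Ricci Criterion).** If $k\ge1$, $kp>n$ and (3) holds, then every local singularity has $I_{p,q}(\nabla^k\mathrm{Ric})=\infty$.

*Proof.* Suppose that $N=\|\nabla^k\mathrm{Ric}\|_p$ lies in $L^q(0,T)$. Theorem 4 bounds the diameter. Apply Lemma 1, (11) and (12) at a maximum point of $|\mathrm{Ric}|$, with $r=P^{-1/2}$. This gives

$$P\le C+CP^{d/(2p)}N+CP^{-\sigma/2}(P+N).$$

Absorb $P^{1-\sigma/2}$ by Young's inequality. Since $P\ge1$, condition (3) yields

$$P^{1/q}\le P^{1-d/(2p)}\le C(1+N).$$

Thus $P$ is integrable, which contradicts (2). ∎

**Theorem 6 (Riemann Criterion).** If $k\ge1$ and (3) holds, then every local singularity has $I_{p,q}(\nabla^k\mathrm{Rm})=\infty$.

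*Proof.* Suppose the integral is finite. Put $Q(t)=\max_{M\times[0,t]}|\mathrm{Rm}|$, and work with $t$ close to $T$.

*Step 1: Improved derivative bounds.* Let $r=Q(t)^{-1/2}$ and $\delta_j=r^{2+j}\|\nabla^j\mathrm{Rm}(t)\|_\infty$. On $[t-r^2,t]$, Shi's estimates and the evolution equations give

$$|\nabla^j\mathrm{Rm}|+r^2|\partial_t\nabla^j\mathrm{Rm}|\le C_jr^{-2-j}.$$

Hence $\delta_j\le C_j$. They also show that $|\nabla^k\mathrm{Rm}|\ge\frac12\delta_kr^{-2-k}$ on some ball of radius $c\delta_kr$, throughout a time interval of length $c\delta_kr^2$. By (10) and the finiteness of the integral,

$$\delta_k^{1+n/p+1/q}\le Cr^{2+k-n/p-2/q}.$$

By (3), $p>1$ and the exponent on the right is at least $k-1/p>0$. Lemma 3 gives $\delta_j^2\le C\delta_{j-1}\delta_{j+1}$, so each $\delta_j$ with $j\ge1$ is bounded by a positive power of $r$. Thus, for some $\varepsilon\in(0,1)$,

$$\|\nabla\mathrm{Rm}\|_\infty\le CQ^{3/2-\varepsilon},\qquad\|\nabla^2\mathrm{Rm}\|_\infty\le CQ^{2-\varepsilon}.\tag{16}$$

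*Step 2: The singularity is Type I.* Let $t_j$ be the first time at which $Q=2^j$, and choose $x_j$ with $|\mathrm{Rm}|(x_j,t_j)=2^j$. Suppose that $2^j(t_{j+1}-t_j)\to\infty$ along a subsequence.

By noncollapsing and compactness, the rescalings by $2^j$ about $(x_j,t_j)$ subconverge to a complete nonflat Ricci flow defined for all real times. By (16), the limit has $\nabla\mathrm{Rm}=0$. Its scalar curvature therefore satisfies $R'=2|\mathrm{Ric}|^2\ge\frac2nR^2$ on all of $\mathbb R$. This forces $R\equiv0$ and $\mathrm{Ric}\equiv0$. But a Ricci-flat locally symmetric space is flat [21, Chapter 7], a contradiction.

Hence $t_{j+1}-t_j\le C2^{-j}$, and summation gives $Q\le C/\tau$.

*Step 3: The diameter is bounded.* The variation formula for the Ricci tensor gives $|\partial_t\mathrm{Ric}|\le C|\nabla^2\mathrm{Ric}|$. For a fixed nonzero vector $X$, the quotient $f=\mathrm{Ric}(X,X)/g(X,X)$ thus satisfies

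$$f'\ge2f^2-C\tau^{-2+\varepsilon}.$$

So $\mathrm{Ric}\ge-C\tau^{-1+\varepsilon}g$, and therefore $g(t)\le Cg(0)$.

*Step 4: Contradiction.* At a singular time, the maximum principle gives $\|\mathrm{Rm}\|_\infty\ge c/\tau$ [18]. Since $|\nabla\mathrm{Rm}|\le C\tau^{-3/2}$, we have $|\mathrm{Rm}|\ge c/\tau$ on a ball of radius $c\sqrt\tau\le P^{-1/2}$. For small $\tau$, Lemma 1 now gives

$$\|\nabla^k\mathrm{Rm}\|_p\ge c\,\tau^{-1+d/(2p)}\ge c\,\tau^{-1/q}.$$

The right side is not in $L^q$. ∎

## V. Performance Analysis

We now evaluate the criteria on the solutions of Theorem 3. Their volume density is comparable to $\eta^{-1}U^{d/2-\alpha}$. Put

$$e_{k,p}=-1+k\theta+\frac{d/2-\theta}{p}.$$

For $p<\infty$, (4) gives $\|\nabla^k\mathrm{Rm}\|_p^p\le C\eta^{kp-1}\int U^{pe_{k,p}}\omega^{-1}dx$. Since $\omega\asymp\tau^{1/m}+|x|$,

$$\|\nabla^k\mathrm{Rm}\|_p\le C\eta^{k-1/p}\begin{cases}1,&e_{k,p}>0,\\ \tau^{e_{k,p}}(1+|\log\tau|),&e_{k,p}\le0.\end{cases}\tag{17}$$

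For $p=\infty$, (17) follows directly from (4).

### A. Optimality of the Exponents

**Corollary 1 (Sharpness).** If (3) fails, then for every $k\ge0$ there is a Ricci flow on $S^1\times S^{n-1}$ with a local singularity and $I_{p,q}(\nabla^k\mathrm{Rm})<\infty$.

*Proof.* Take $\rho=\beta=0$, so that $\theta=-1/m$. As $m\to\infty$, we have $e_{k,p}\to-1+d/(2p)>-1/q$. Choose $m$ large and apply (17). ∎

### B. Finite-Time Stretching

**Corollary 2 (Infinite Necks).** Let $0<\rho<1/(2d)$. For large $m$, the solution of Theorem 3 has properties 1 and 3 of Theorem 2. Moreover, $|\nabla^k\mathrm{Rm}|$ is bounded for every $k>1/\alpha$.

*Proof.* Let $k_0$ be the least integer greater than $1/\alpha$, and choose $m$ with $k_0\theta\ge1$. Then (4) bounds all derivatives of order at least $k_0$.

Since $0<\theta<1/2<d/2$, we have $e_{k,p}>-1$ unless $(k,p)=(0,\infty)$. Property 1 follows from (17).

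For fixed $\eta$, the diameter is comparable to $\int U^{-\alpha}dx\asymp\tau^{-\theta}$. The limit metric on $\{x\ne0\}$ has $\phi\asymp|x|^{-m\alpha}$ with $m\alpha>1$, so it is complete. Its volume density is bounded, so its volume is finite. ∎

### C. Surgery Thresholds

**Corollary 3 (Undetected Blowup).** Let $1<p<n(n-1)/(n+3)$ and $\kappa>0$. The solution in Theorem 2 can be chosen so that $\|\nabla\mathrm{Ric}\|_p<\kappa$ for all $t<T$.

*Proof.* For $\rho=1/(2n)$, the upper bound on $p$ is equivalent to $-1+\alpha+(d/2-\alpha)/p>0$. Hence $e_{1,p}>0$ for large $m$. Then (17) gives $\|\nabla\mathrm{Ric}\|_p\le C\eta^{1-1/p}$, and we take $\eta$ small. ∎

Applied to the continuous flow, the surgery test of [1] can therefore miss a singularity at any threshold. This covers $p=2$, used in its Algorithm 4, when $n\ge5$. It covers $p=(n+2)/2$ when $n\ge8$.

## VI. Conclusion and Future Work

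At local singularities of Ricci flow, one curvature derivative replaces $n$ by $n-1$ in the integral blowup criterion, and further derivatives gain nothing. For the coupled flow, the scalar curvature term can stretch a neck to infinite length. No criterion based on $I_{p,1}(\nabla^k\mathrm{Ric})$ with $k\ge1$ survives this effect.

Three questions are not settled here:

1. **Low-Order Ricci Criteria**: Is (3) sufficient for $\nabla^k\mathrm{Ric}$ when $n\ge4$, $k\in\{1,2\}$ and $kp\le n$?
2. **Coupled Extension**: Does (2) hold for the coupled flow?
3. **Generic Data**: Our examples use specially selected initial metrics. What is the threshold for generic ones?

## Appendix: Weighted Regularity and Interpolation

### A. Weighted Regularity

**Lemma 2 (Weighted Regularity).** Suppose a solution of (5) with data (6) satisfies (7) on $[0,t_1]$, where $t_1<1$. Then (8) and (9) hold, with constants independent of $t_1$, $\xi$ and small $\eta$.

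*Proof.* By (7), $U/2\le e^v\le3U/2$. Since $\alpha\ge0$, also $D\le C\eta^2$. The terms $\pm e^{-v}$ cancel in $h_t=e^vv_t+1$ and in $z_t$, so

$$h_t=e^vD\,\mathcal A_1,\qquad z_t=D\,\mathcal A_2,\tag{18}$$

where each $\mathcal A_i$ is a constant linear combination of $v_{xx}$, $v_x^2$, $v_xw_x$ and $\mathcal L_x^2$. Thus (9) follows from (8).

For $j\ge1$, set

$$X_j=\omega^j\big(|\partial^jv|^2+|\partial^jw|^2\big)^{1/2},\qquad E_j=\int X_j^2\,dx.$$

The chain rule and (7) bound $X_j$ for $j\le5m$. Assume that $X_1,\dots,X_J$ are bounded, where $J\ge5m$. We show that $X_{J+1}$ is bounded.

Every product of derivatives below has total order at most $J+6$. It therefore contains at most one factor of order greater than $J$.

*Step 1: Energy estimates.* We claim that for $1\le l\le J+4$,

$$\sup_tE_l+\int_0^{t_1}\!\!\int U^{-1}X_l^2\,dx\,dt\le C.\tag{19}$$

For $l\le J$, this follows from

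$$\int_0^1\!\!\int U^{-1}dx\,dt=\int\log\big(1+\sin^{-m}(x/2)\big)dx<\infty.$$

For $l>J$ we use induction. Put $V=\partial^lv$, $W=\partial^lw$ and $Y=1+\sum_{j<l}X_j$. Differentiating (5) gives

$$V_t=e^{-v}V+\partial\big(aDV_x+c_2Dv_xW\big)+\mathcal R_1,\qquad W_t=-e^{-v}V+\mathcal R_2.$$

The remainders contain neither $V_{xx}$ nor $W_x$. By the observation on products,

$$\omega^l|\mathcal R_i|\le C\big(U^{-1}Y+D\omega^{-2}(Y+X_l)+D\omega^{l-1}|V_x|\big).$$

Multiply the two equations by $\omega^{2l}V$ and $\omega^{2l}W$, and integrate by parts. We have

$$\tfrac12\partial_t\omega^{2l}=-\tfrac lmU^{-1}\omega^{2l},\qquad e^{-v}\omega^{2l}(V^2-VW)\le3U^{-1}X_l^2,\qquad D\omega^{-2}\le CU^{-1}.$$

It follows that

$$\begin{aligned}\tfrac12E_l'\le{}&-\Big(\frac lm-3\Big)\int U^{-1}X_l^2-a\int D\omega^{2l}V_x^2\\&+C\int\Big(U^{-1}YX_l+D\omega^{-2}X_l^2+D\omega^{l-1}|V_x|X_l\Big).\end{aligned}$$

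Since $l/m\ge5$, Young's inequality yields

$$\tfrac12E_l'+\int U^{-1}X_l^2\le C\tau^{-2/m}E_l+C\int U^{-1}Y^2.$$

The coefficient $\tau^{-2/m}$ is integrable in time. So is the last term, by induction, and $E_l(0)\le C$. Grönwall's inequality proves (19).

*Step 2: Pointwise recovery.* We have $|\partial(\omega X_j^2)|\le C(X_j^2+X_jX_{j+1})$. Hence (19) and the embedding $W^{1,1}(S^1)\subset L^\infty$ give $X_j\le C\omega^{-1/2}$ for $j\le J+3$. Differentiating (18) $j=J+1$ times gives

$$|\partial^jh_t|+U|\partial^jz_t|\le C\omega^{m-j-5/2}.$$

Here $j>m$, the weight $\omega$ decreases in time, and $\omega^{-5/2}\le\tau^{-5/(2m)}$ is integrable because $m\ge4$. Integration in time gives $|\partial^jh|\le C\omega^{m-j}$ and $|\partial^jz|\le C\omega^{-j}$. Since $v=\log(U+h)$ and $w=z-v$, the chain rule bounds $X_{J+1}$. ∎

### B. Interpolation Without Curvature Bounds

The following inequalities are of standard type. We include a proof to show that the constants do not depend on curvature.

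**Lemma 3 (Interpolation).** Let $A$ be a smooth tensor on a closed manifold of volume at most $V_0$. For $k\ge1$ and $1\le p\le\infty$,

$$\|\nabla A\|_{kp}\le C\big(\|A\|_\infty+\|\nabla^kA\|_p\big),\qquad\|\nabla A\|_\infty^2\le C\|A\|_\infty\|\nabla^2A\|_\infty.$$

The constants depend only on $n,k,p,V_0$ and the type of $A$.

*Proof.* In a parallel frame along a unit-speed geodesic, $A$ becomes a vector-valued function $\varphi$ with $|\varphi^{(j)}|\le|\nabla^jA|$. Landau's inequality on $\mathbb R$ gives the second estimate.

The first estimate is trivial for $k=1$. For $k\ge2$, the Gagliardo–Nirenberg inequality [22] on $[0,1]$ gives

$$\|\varphi'\|_{kp}\le C\|\varphi\|_\infty^{1-1/k}\|\varphi^{(k)}\|_p^{1/k}+C\|\varphi\|_\infty.$$

For $p<\infty$, raise this to the power $kp$ and integrate over the unit tangent bundle, using the invariance of Liouville measure. For $p=\infty$, take suprema. In both cases,

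$$\|\nabla A\|_{kp}\le C\|A\|_\infty^{1-1/k}\|\nabla^kA\|_p^{1/k}+C\|A\|_\infty.$$

Young's inequality completes the proof. ∎
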